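\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[algo2e,linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textsc{PercAll}}
\newcommand{\percis}{\textsc{PercIS}}

\begin{document}

\title{Percolation Centrality Approximation for All States \\ with One Calibrated Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present \alg, an algorithm that explores a graph once, before any percolation state is known, and can then approximate the percolation centrality of every node under every assignment of the states. Percolation centrality weights shortest paths by the states of their endpoints in a contagion. These states keep changing, but the state-of-the-art estimator draws its sample for one assignment at a time.

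\alg\ runs $2k$ shortest path searches from uniformly random nodes of a fixed $n$-node graph. With probability $1-\delta$, simultaneously for all nodes and all states for which the centrality $p$ is defined, its error is $\bigO(\sqrt{p\lambda}+\lambda)$, where $\lambda=\bigO((\ln(n/\delta)+\ln^3k)/k)$. Up to logarithmic factors, this is the guarantee of $k$ importance samples drawn afresh for each assignment. A state is updated in time $\bigO(k\log^2n)$ and a centrality is queried in time $\poly(k,\log n)$, even if the states depend on earlier answers.

We also prove lower bounds for directed graphs. Among algorithms that see the graph only through searches made before the states are known, $\Theta(\varepsilon^{-2}\ln n)$ searches are necessary and sufficient for additive error $\varepsilon$ with constant confidence, when $\varepsilon$ is small and $\ln^3(1/\varepsilon)=\bigO(\ln n)$.
\end{abstract}

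\section{Introduction}
Centrality measures based on shortest paths are widely used to rank the nodes of a network, and they are expensive to compute. The \emph{percolation centrality}~\cite{piraveenan} adapts the best known of them, betweenness, to a network that carries a contagion. Each node $u$ has a state $x_u\in[0,1]$, and a node is central if it lies on many shortest paths from more contaminated to less contaminated nodes. Standard exact methods search the graph from every node~\cite{brandes,chandramouli}, so large graphs call for sampling.

Lima et al.~\cite{lima} sample pairs of nodes uniformly. Cruciani and Pellegrina~\cite{percis} showed that this can be very inaccurate, because the pairs that carry the weight may be rare. Their algorithm \percis\ samples pairs in proportion to their weight. Under a mild condition on the states, it obtains additive error $\varepsilon$ from about $(\bar p+\varepsilon)/\varepsilon^2$ samples, up to a logarithmic factor, where $\bar p$ is the largest centrality.

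Such a sample is tied to the states for which it was drawn. If the infection moves to other nodes, the sampled paths may all have weight zero. Yet the purpose of the measure is to follow a process that evolves, and \cite{percis} lists dynamic settings among its open directions. Moreover, the scores are used to decide interventions, so the next states depend on the previous estimates, and hence on the sample. A guarantee for states fixed in advance then no longer applies, and a union bound over the $2^n$ binary assignments costs a factor $n$, which is as much as the exact computation.

In this work we show that the graph can be explored once, without looking at the states, and that all assignments together need about as many samples as \percis\ uses for one. Our contributions are as follows.
\begin{itemize}
\item We introduce \alg, which stores $k$ random shortest path trees out of uniform roots and $k$ into uniform roots. It reweights one family of trees until it agrees with the other. With high probability, the resulting estimates satisfy
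\[
\Bigl|\sqrt{\tilde p_x(v)}-\sqrt{p_x(v)}\Bigr|=\bigO\Bigl(\sqrt{(\ln n+\ln^3k)/k}\Bigr)
\]
for \emph{all} nodes $v$ and \emph{all} $x\in[0,1]^V$ for which the centrality $p_x(v)$ is defined (Theorem~\ref{thm:main}).
\item We obtain a data structure for changing states on a fixed graph. For constant accuracy, it has near-linear construction time and polylogarithmic worst-case update and query times, and it is correct against an adaptive adversary (Proposition~\ref{prop:time}).
\item We prove that, on directed graphs, error $\varepsilon$ on all centralities up to $\bar p$ requires $\Omega(\bar p\varepsilon^{-2}\ln n)$ searches made in advance and $\Omega(n\bar p\varepsilon^{-2})$ bits, provided that $\varepsilon\le\bar p/3000$ and $\bar p\varepsilon^{-2}\ln n\le n$ (Theorem~\ref{thm:lower}). In this range the number of searches of \alg\ is optimal within a factor $\bigO(1+\ln^3(1/\varepsilon)/\ln n)$.
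\end{itemize}
These results are theoretical. We do not optimize the constants or the polynomial in the query time, and we report no experiments.

\textit{Related Works}.
Betweenness has been approximated by sampling sources~\cite{brandespich}, paths and pairs~\cite{rk,abra,silvan}, also under edge updates~\cite{hayashi,abra}. In these works the weights of the pairs are fixed. The random trees that we store are those of Geisberger et al.~\cite{geisberger}. To our knowledge, no earlier sampling method for percolation centrality gives an informative guarantee for all states at once.

A search reveals a row or a column of a matrix whose cuts we need to estimate. Weak regularity~\cite{fk}, CUR decompositions~\cite{dkm} and the sampling theorems of~\cite{rv} control all cuts of a matrix through few rows and columns. Their errors are additive and do not shrink with the value of the cut, whereas matching \percis\ requires an error that does, even for very unbalanced cuts. Gopalan et al.~\cite{gopalan} combine sampled rows, sampled columns and their intersection to reduce the variance for one product distribution, from which the samples are drawn. For cut sketches, an $\Omega(n/\varepsilon^2)$ space bound analogous to ours appears in~\cite{andoni}.

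Our estimator is a calibration estimator in the sense of Deville and S\"arndal~\cite{ds}. Its analysis borrows the random sparsification of mixtures from margin theory~\cite{sfbl}, including its PAC-Bayesian form~\cite{ls}.

\section{Preliminaries}

\subsection{Graphs and Percolation Centrality}
Let $G=(V,E)$ have $n\ge3$ nodes and $m$ edges. It may be directed or undirected, and unweighted or with positive lengths. Let $d(s,t)$ be the distance from $s$ to $t$, let $\sigma_{st}$ be the number of shortest paths, and let $\sigma_{st}(v)$ count those with $v$ as an internal node. We write
\[
F_v(s,t)=\sigma_{st}(v)/\sigma_{st},
\]
with value $0$ if $s=t$ or $t$ is not reachable from $s$. Let $D\ge1$ bound the number of internal nodes of a shortest path, and let $R(y)=\max(0,y)$.

\begin{definition}
For $x\in[0,1]^V$, the percolation centrality of $v$ is
\[
p_x(v)=\frac{\sum_{s,t\in V\setminus\{v\}}F_v(s,t)R(x_s-x_t)}{\sum_{s,t\in V\setminus\{v\}}R(x_s-x_t)} .
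\]
The pair $(x,v)$ is \emph{admissible} if the denominator is positive.
\end{definition}

This is the normalization of~\cite{percis}. A \emph{search} computes the shortest path DAG out of a node, or into a node, with its distances and path counts. It takes time $T_{\mathrm{SP}}=\bigO(n+m)$, or $\bigO(m+n\log n)$ with lengths. As in~\cite{brandes}, numbers occupy one word and arithmetic has unit cost.

\subsection{Approximation for All States}
\begin{definition}
A \emph{$(\bar p,\varepsilon)$-index} of $G$ is a data structure that, without access to $G$, returns a value within $\varepsilon$ of $p_x(v)$ for every admissible $(x,v)$ with $p_x(v)\le\bar p$.
\end{definition}
Thus a $(1,\varepsilon)$-index provides an $\varepsilon$-approximation, in the sense of~\cite{percis}, for every state vector.

A \emph{cut} of $v$ is an ordered partition $(S,T)$ of $V\setminus\{v\}$ into two nonempty sets. Its value is
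\[
c_v(S,T)=\frac1{|S||T|}\sum_{s\in S,\,t\in T}F_v(s,t).
\]
Sort $V\setminus\{v\}$ by non-increasing state, breaking ties by identifier, and let $\xi_1\ge\dots\ge\xi_{n-1}$ be the states. Let $S_r$ consist of the first $r$ nodes and $T_r$ of the others. The weight $R(x_s-x_t)$ is the sum of the gaps $\xi_r-\xi_{r+1}$ over those $r$ with $s\in S_r$ and $t\in T_r$. Therefore
\begin{equation}\label{eq:layers}
p_x(v)=\frac{\sum_{r=1}^{n-2}(\xi_r-\xi_{r+1})|S_r||T_r|\,c_v(S_r,T_r)}{\sum_{r=1}^{n-2}(\xi_r-\xi_{r+1})|S_r||T_r|},
\end{equation}
and it suffices to approximate all cuts.

\subsection{Hellinger Distance}
We measure errors by $H(a,b)=(\sqrt a-\sqrt b)^2$, for $a,b\ge0$. We use the following standard facts.

\begin{lemma}\label{lem:H}
(i) $\sqrt H$ is a metric, and $H(a,b)\le\min\{|a-b|,(a-b)^2/b\}$. If $H(a,b)\le\gamma$, then $|a-b|\le2\sqrt{\gamma b}+\gamma$.

(ii) $H$ is jointly convex. For random variables $w\ge0$ and $f\in[0,1]$, we have $H(\E[wf],\E f)\le\E H(w,1)$.

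(iii) Let $r>0$. Suppose that $rZ$ is a sum of independent variables in $[0,1]$, or a combination of independent Poisson variables with coefficients in $[0,1]$. Then $\Pr[H(Z,\E Z)\ge\gamma]\le2e^{-r\gamma}$.
\end{lemma}

\section{Estimation of the Percolation Centrality for All States with \alg}
Section~\ref{sec:est} defines the sample and the estimator of a cut, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:analysis} establishes its accuracy, and Section~\ref{sec:lower} compares it with \percis\ and with all other indices. The proofs are in the appendix.

Throughout, $k\ge3$ is an integer, $\delta\in(0,1)$, and
\[
\lambda=C_0\,\frac{\ln(n/\delta)+\ln^3k}{k},\qquad \delta'=\frac{\delta}{10n},
\]
where $C_0$ is a sufficiently large absolute constant. We assume $\lambda\le1$, since otherwise the estimate $0$ meets our error bound. Note that $\lambda\ge1/k$.

\subsection{Sampling Distribution and Estimator}\label{sec:est}
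A \emph{random out-tree} $A$ is drawn as follows. Its root $s$ is uniform in $V$. Each other node $u$ reachable from $s$ independently chooses as its parent a predecessor $u'$ in the shortest path DAG of $s$, with probability $\sigma_{su'}/\sigma_{su}$. A \emph{random in-tree} $B$ is a random out-tree of the reversed graph.

Fix a node $v$. Let $A(t)\in\{0,1\}$ indicate that $v$ is internal to the path of $A$ from its root to $t$. Define $B(s)$ likewise for the path of $B$ from $s$ to its root. Both are $0$ if there is no such path. The parent probabilities telescope along a path, so the tree path between the root and a given node is a uniform shortest path. Hence
\begin{equation}\label{eq:unbiased}
\E[A(t)\mid\text{root }s]=F_v(s,t)=\E[B(s)\mid\text{root }t].
\end{equation}

The sample consists of independent out-trees $A_1,\dots,A_k$, with roots $s_i$, and in-trees $B_1,\dots,B_k$, with roots $t_j$. We also keep the distances and path counts of the $2k$ searches. The same sample serves every $v$, and it determines three $k\times k$ matrices:
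\[
M^{\rm out}_{ij}=A_i(t_j),\quad M^{\rm in}_{ij}=B_j(s_i),\quad M_{ij}=F_v(s_i,t_j).
\]
Indeed, $M_{ij}=\sigma_{s_iv}\sigma_{vt_j}/\sigma_{s_it_j}$ if $v\notin\{s_i,t_j\}$ and $d(s_i,v)+d(v,t_j)=d(s_i,t_j)<\infty$, and $M_{ij}=0$ otherwise. A single subscript denotes a row.

Consider a cut $(S,T)$ of $v$ with $|S|\le|T|$. If $|S|>|T|$, we apply everything below to the reversed graph, exchanging $S$ with $T$ and out-trees with in-trees. Put $\alpha=|S|/n$ and
\[
y_j=\frac1{|S|}\sum_{s\in S}B_j(s),\qquad z_i=\frac1{|T|}\sum_{t\in T}A_i(t).
\]
Write $\langle w,y\rangle=\frac1k\sum_jw_jy_j$. Importance weighting would return $\langle w,y\rangle$ with $w_j=n/|T|$ if $t_j\in T$, and $w_j=0$ otherwise. This fails for some cuts: for example, $T$ may avoid all the roots $t_j$. We instead look for weights under which the roots $t_j$ \emph{resemble} $T$, as seen from every out-tree, whether or not they belong to $T$.

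\begin{definition}
A vector $w\in\R^k_{\ge0}$ is \emph{calibrated} for the cut if, for all $i\le k$,
\begin{align}
\tfrac1k\textstyle\sum_jH(w_j,1)&\le24(\alpha+\lambda),\label{eq:c1}\\
H(\langle w,M^{\rm out}_i\rangle,z_i)&\le16\lambda,\label{eq:c2}\\
H(\langle w,M_i\rangle,\langle w,M^{\rm in}_i\rangle)&\le16\lambda.\label{eq:c3}
\end{align}
The estimate of the cut is $\tilde c_v(S,T)=\langle w,y\rangle$, for any calibrated $w$.
\end{definition}

Condition~\eqref{eq:c2} expresses the resemblance to $T$. Condition~\eqref{eq:c3} prevents the weights from exploiting the random choice among tied paths. Condition~\eqref{eq:c1} leaves the weights less freedom when $S$ is smaller, which is what makes small outbreaks tractable. Since $w_j\le2+2H(w_j,1)$, it also implies $\sum_jw_j\le100k$.

\subsection{\alg\ Algorithm}\label{sec:alg}
To avoid estimating all the cuts in~\eqref{eq:layers}, we split $\{1,\dots,n-2\}$ into the maximal intervals on which both $\lfloor\log_{1+1/k}r\rfloor$ and $\lfloor\log_{1+1/k}(n-1-r)\rfloor$ are constant. Let $\mathcal I$ be the set of these $\bigO(k\log n)$ intervals. Algorithm~\ref{alg:main} estimates one cut for each of them.

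\begin{algorithm2e}[htb]
\caption{\alg}\label{alg:main}
\tcp{Construction, given $G$, $k$, $\delta$}
draw $A_1,\dots,A_k$ and $B_1,\dots,B_k$, and store them with their distances and path counts\;
\tcp{Query, given admissible $(x,v)$}
compute $M^{\rm out}$, $M^{\rm in}$ and $M$ for $v$\;
\ForEach{$I=[a,b]\in\mathcal I$}{
 $W_I\gets(\xi_a-\xi_{b+1})|S_a||T_a|$\;
 compute $y$ and $z$ for the cut $(S_a,T_a)$\;
 find a calibrated $w$ by convex programming (take $w=\one$ if none is found)\;
 $\tilde c_I\gets\langle w,y\rangle$\;
}
\Return $\tilde p_x(v)=\sum_IW_I\tilde c_I\big/\sum_IW_I$
\end{algorithm2e}

The query is deterministic. It depends on the states only through order statistics and through the number of nodes of a subtree that lie in a range of the order. Both are easy to maintain when a state changes.

\subsection{Analysis of \alg}\label{sec:analysis}
We must show that calibrated weights exist for every cut, and that all of them give accurate estimates. We use two lemmas that do not involve graphs. For a distribution $Q$ we write $Qf$ for the mean of $f$. Given a sample $\omega_1,\dots,\omega_k$ from $Q$, we write $Q_k$ for the sample average, so that $Q_k(wf)=\frac1k\sum_jw_jf(\omega_j)$.

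The first lemma says that one sample can imitate every distribution of bounded density, with weights that are about as close to $1$ as that density is.

\begin{lemma}\label{lem:exist}
Let $Q$ be a distribution on a finite set $\Omega$, let $f_1,\dots,f_{3k}:\Omega\to[0,1]$, and draw $\omega_1,\dots,\omega_k$ i.i.d.\ from $Q$. With probability at least $1-\delta'$, for every $\beta:\Omega\to[0,3]$ with $Q\beta=1$ there is $w\in\R^k_{\ge0}$ such that
\begin{align*}
Q_kH(w,1)&\le2Q(\beta-1)^2+\lambda,\\
H\bigl(Q_k(wf_i),Q(\beta f_i)\bigr)&\le\lambda\quad\text{for all }i.
\end{align*}
\end{lemma}

The second lemma says that two weighted averages that agree on a sample also agree on average over every event of probability $\alpha$, provided that the weights are within $\bigO(\alpha+\lambda)$ of uniform. Let $P$ be a distribution on a finite set $\Omega$. For $\iota\in\{1,2\}$, let $J_\iota$ be a finite set and $g_\iota:\Omega\times J_\iota\to[0,1]$. For a pair $w=(w^1,w^2)$ of nonnegative weight vectors, define
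\[
U^w_\iota(\omega)=\frac1{|J_\iota|}\sum_{j\in J_\iota}w^\iota_j\,g_\iota(\omega,j),\quad \Phi_w=H(U^w_1,U^w_2).
\]
We write $\Phi_\one$ when all the weights equal $1$.

\begin{lemma}\label{lem:gen}
Draw $\omega_1,\dots,\omega_k$ i.i.d.\ from $P$. With probability at least $1-\delta'$, the following holds for all $\alpha\in(0,1]$ and all $w$ with entries in $[0,100k]$. Suppose that $\frac1{|J_\iota|}\sum_jH(w^\iota_j,1)\le24(\alpha+\lambda)$ for $\iota=1,2$, and that $\Phi_w(\omega_i)\le16\lambda$ for all $i$. Then every $\mathcal E\subseteq\Omega$ with $P(\mathcal E)\le\alpha$ satisfies
\[
P(\Phi_w\one_{\mathcal E})=\bigO\bigl(\alpha\lambda+P[\Phi_\one>\lambda]\bigr).
\]
\end{lemma}

The factor $\alpha$ in this bound is essential, because averaging over $S$ divides the error by $\alpha$. We apply Lemma~\ref{lem:exist} to the in-trees and Lemma~\ref{lem:gen} to the out-trees.

\begin{proposition}\label{prop:cuts}
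With probability at least $1-\delta$, for every node $v$ and every cut $(S,T)$ of $v$, the set of calibrated vectors contains a cube of side $\lambda$, and every calibrated vector gives $H(\tilde c_v(S,T),c_v(S,T))=\bigO(\lambda)$.
\end{proposition}

Our main result follows by convexity.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every graph $G$, with probability at least $1-\delta$ over the $2k$ trees, all admissible pairs $(x,v)$ satisfy $H(\tilde p_x(v),p_x(v))\le C\lambda$, and hence
\[
|\tilde p_x(v)-p_x(v)|\le2\sqrt{C\lambda\,p_x(v)}+C\lambda .
\]
\end{theorem}

\begin{corollary}\label{cor:size}
For $\bar p,\varepsilon\in(0,1]$, \alg\ builds a $(\bar p,\varepsilon)$-index with probability at least $1-\delta$, using
\[
\bigO\Bigl(\frac{\bar p+\varepsilon}{\varepsilon^2}\Bigl(\ln\frac n\delta+\ln^3\frac1\varepsilon\Bigr)\Bigr)
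\]
searches.
\end{corollary}

The good event of Theorem~\ref{thm:main} depends only on the trees. It therefore covers any number of state changes, even if they are chosen by an adversary who sees the whole index.

\begin{proposition}\label{prop:time}
The index is built in time $\bigO(kT_{\rm SP})$ and occupies $\bigO(kn)$ words. After an initial state vector is loaded, in $\bigO(kn\log n)$ time and space, it supports the following operations in the stated worst-case times:
\begin{enumerate}
\item changing one state, in time $\bigO(k\log^2n)$;
\item computing $\tilde p_x(v)$ for one node, in time $\poly(k)\log^3n$;
\item listing estimates for all nodes, where unlisted nodes have estimate $0$, in time $D\cdot\poly(k,\log n)$.
\end{enumerate}
On the event of Proposition~\ref{prop:cuts}, all these estimates satisfy the bound of Theorem~\ref{thm:main}, with a larger constant for the third operation.
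\end{proposition}

\subsection{Comparison of \alg\ with \percis\ and with Other Indices}\label{sec:lower}
The sample size of \percis~\cite{percis} is approximately
\[
\frac{2\hat v+\frac23\varepsilon\hat d}{\varepsilon^2}\Bigl(\ln\frac{\hat d\hat\rho}{\hat v}+\ln\frac2\delta\Bigr).
\]
Here $\hat d\ge1$ is a likelihood ratio, $\hat\rho$ bounds the weighted average number of internal nodes, and $\hat v$ is an upper estimate of $\hat d^{\,2}\max_vp_x(v)$. Corollary~\ref{cor:size} has the same leading factor, without $\hat d$, and this cost is paid once for all states. For a single state vector \percis\ can still be faster, since its logarithmic factor is typically smaller and its bidirectional searches often visit a small part of the graph. The lower bound of~\cite{percis} for uniform sampling concerns uniformly drawn pairs, so it does not apply to whole trees with uniform roots.

To compare \alg\ with all other indices, we define a \emph{search algorithm}. It knows $V$ and adaptively selects nodes. For each selected node it learns the shortest path DAGs out of it and into it, and it has no other access to the graph. It then outputs an index. Its computation is unrestricted.

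\begin{theorem}\label{thm:lower}
Let $n$ be sufficiently large, $\bar p\le1$, $0<\varepsilon\le\bar p/3000$ and $\bar p\varepsilon^{-2}\ln n\le n$. The following hold in the worst case over unweighted directed graphs with $n$ nodes.

(i) A search algorithm that builds a $(\bar p,\varepsilon)$-index with probability at least $1/2$ needs $\Omega(\bar p\varepsilon^{-2}\ln n)$ searches. This is true even if the index only has to handle binary states with one infected node.

(ii) A $(\bar p,\varepsilon)$-index needs $\Omega(n\bar p\varepsilon^{-2})$ bits.
\end{theorem}

In this range, and for constant $\delta$, Corollary~\ref{cor:size} is tight up to a constant when $\ln^3(1/\varepsilon)=\bigO(\ln n)$, and up to $\bigO(\ln^2n)$ always. Preparing for all state vectors thus takes about as many searches as preparing for the $n$ outbreaks with a single seed. The size of the index is also optimal up to logarithmic factors, when distances and path counts have $\bigO(\log n)$ bits.

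\section{Conclusion}
We showed that one sample of shortest path trees, drawn without knowledge of the states, approximates all percolation centralities under all states. Its error matches that of importance sampling up to logarithmic factors, and the number of searches is nearly optimal for an index. It remains open to remove the term $\ln^3k$, to replace the general convex solver with a practical one, and to allow edges as well as states to change adaptively.

\appendix
\subsection{Missing Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Part (i) follows from $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$. For (ii), the function $\sqrt{ab}$ is concave, so $H(a,b)=a+b-2\sqrt{ab}$ is convex. Moreover, $H(wf,f)=fH(w,1)$.

For (iii), let $\mu=\E Z$. In both cases $\E e^{\tau rZ}\le\exp(r\mu(e^\tau-1))$ for all real $\tau$. Chernoff's method bounds the tail beyond $z$ by $\exp(-r(z\ln(z/\mu)-z+\mu))$. Finally, $z\ln(z/\mu)=-2z\ln\sqrt{\mu/z}\ge2z-2\sqrt{z\mu}$.
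\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Put $\ell=\ln(4/\delta')$ and $\theta=\lambda/64$. For large $C_0$,
\begin{equation}\label{eq:theta}
\theta\ge250(\ell+\ln^3k)/k .
\end{equation}
Let $\mathcal H$ consist of the constant $-1/2$ and the functions $\pm2^{-l}f_i$, for $i\le3k$ and $1\le l\le\lceil\log_2k\rceil$. Its members take values in $[-1/2,1/2]$, and $2|\mathcal H|\le k^5$.

\emph{Step 1: an inequality for all combinations of $\mathcal H$.}
Take a sequence $h_1,\dots,h_r$ in $\mathcal H$, with $r\ge0$, and let $\Pi=\prod_l(1+h_l)>0$. Let $(c,q)$ be either $(\frac{31}{32},\frac1{32})$ or $(1,\frac1k)$. By Markov's inequality applied to $\prod_j(c+q\Pi(\omega_j))^{-1}$, except with probability $k^{-5r}e^{-\ell}$,
\[
-\ln Q\frac1{c+q\Pi}\le Q_k\ln(c+q\Pi)+\frac{5r\ln k+\ell}k .
\]
Over all sequences and both pairs $(c,q)$, the failure probabilities sum to at most $2\sum_{r\ge0}2^{-r}e^{-\ell}=\delta'$. We assume from now on that no failure occurs. Using $\ln u\le u-1$ on both sides gives
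\begin{equation}\label{eq:seq}
1-Q\frac1{c+q\Pi}\le c-1+qQ_k\Pi+\frac{5r\ln k+\ell}k .
\end{equation}

For $\mu\in\R^{\mathcal H}_{\ge0}$, let $|\mu|=\sum_h\mu_h$ and
\[
X=\sum_h\mu_hh,\qquad Y=X-2\sum_h\mu_hh^2 .
\]
Form a random sequence that contains each $h$ a Poisson number of times, with mean $\mu_h$, independently. Then $\E r=|\mu|$ and, pointwise on $\Omega$, $\E\Pi=e^X$. Since $(1+h)^{-1}-1\le-h+2h^2$, we also have $\E\Pi^{-1}\le e^{-Y}$. The quantity $1/(c+q\Pi)$ is a concave increasing function of $\Pi^{-1}$. Averaging~\eqref{eq:seq} and applying Jensen's inequality, we obtain for every $\mu$
\begin{equation}\label{eq:master}
1-Q\frac1{c+qe^Y}\le c-1+qQ_ke^X+\frac{5|\mu|\ln k+\ell}k .
\end{equation}

\emph{Step 2: two consequences.}
Let $\Psi(y)=(e^y-1)/(1+(e^y-1)/32)$. This function is increasing and exceeds $-32/31$. The first choice of $(c,q)$ in~\eqref{eq:master} gives
\begin{equation}\label{eq:bulk}
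Q\Psi(Y)\le Q_k(e^X-1)+32(5|\mu|\ln k+\ell)/k .
\end{equation}
Next, suppose that $X\le1$ on the sample. We claim that
\begin{equation}\label{eq:tail}
Q\,R(Y-2)\le|\mu|(3+2\ell+20\ln^3k)/k .
\end{equation}
As $Y\le|\mu|$, we may assume $|\mu|\ge2$. Given $y>0$, add mass $2$ to $\mu$ at the constant $-1/2$, and multiply the result by $a=(\ln k)/y$. This replaces $X$ by $a(X-1)$ and $Y$ by $a(Y-2)$, and the new total mass is at most $2a|\mu|$. Apply~\eqref{eq:master} with $(c,q)=(1,1/k)$. The function $1-1/(1+e^{a(Y-2)}/k)$ is nonnegative, and it is at least $1/2$ where $Y-2\ge y$. Thus
\[
Q[Y-2\ge y]\le\frac2k\Bigl(1+\ell+\frac{10|\mu|\ln^2k}y\Bigr).
\]
Integrating this over $[|\mu|/k,|\mu|]$, and using the bound $1$ on $[0,|\mu|/k]$, proves~\eqref{eq:tail}.

\emph{Step 3: introducing $\beta$.}
For $b\in[0,3]$ and $y\in\R$, we claim that
\begin{equation}\label{eq:point}
by-2(b-1)^2\le\Psi(y)+3R(y-2).
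\end{equation}
The left side is at most $y+y^2/8$. With $\zeta=e^y-1$, we have $\Psi(y)\ge\zeta-\zeta^2/31$. On $[0,2]$ we have $y+y^2/2\le\zeta\le3.2y$. On $[-3/2,0]$ we have $\zeta\ge y+y^2/4$ and $|\zeta|\le|y|$. In both cases $\Psi(y)\ge y+y^2/8$. For $y<-3/2$, the left side is at most its value at $-3/2$, hence at most $-39/32<\Psi(y)$. For $y>2$, the claim follows from the case $y=2$, because $b\le3$ and $\Psi$ is increasing.

Fix $\beta$ and let $\Gamma=2Q(\beta-1)^2+\theta$. Combining \eqref{eq:theta} with \eqref{eq:bulk}--\eqref{eq:point} shows that, for every $\mu$ with $X\le1$ on the sample,
\begin{equation}\label{eq:dual}
Q(\beta Y)-\theta|\mu|\le\Gamma+Q_k(e^X-1).
\end{equation}

\emph{Step 4: duality.}
Let $m_i=Q(\beta f_i)\in[0,1]$. Let $\eta_i$ be the largest number $2^{-l}$, with $l\ge1$, such that $\eta_i^2m_i\le\theta$. Since $\theta\ge1/k$, the functions $\pm\eta_if_i$ belong to $\mathcal H$. Set
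\[
e_i=2\eta_im_i+\theta/\eta_i\le4(\sqrt{\theta m_i}+\theta).
\]
If $|a-m_i|\le e_i$, then $H(a,m_i)\le64\theta=\lambda$ by Lemma~\ref{lem:H}(i), treating $m_i\le\theta$ and $m_i>\theta$ separately. It therefore suffices to find $w$ in the compact convex set $\mathcal W=\{w\ge0:Q_kH(w,1)\le\Gamma\}$ with $|Q_k(wf_i)-m_i|\le e_i$ for all $i$.

Suppose that there is none. By the separation theorem, there is $u\in\R^{3k}$ such that $X=\sum_iu_if_i$ satisfies
\[
\max_{w\in\mathcal W}Q_k(wX)<\sum_i(u_im_i-|u_i|e_i).
\]
The point $w=\one$ is strictly feasible. By Lagrange duality, the left side equals
\[
\inf_{\tau>0}\Bigl\{\tau\Gamma+\sup_{w\ge0}Q_k\bigl(wX-\tau H(w,1)\bigr)\Bigr\}.
\]
Choose $\tau>0$ for which the strict inequality persists, and replace $u$ by $u/\tau$. Then
\begin{equation}\label{eq:sep}
\Gamma+Q_k\varphi(X)<\sum_i(u_im_i-|u_i|e_i),
\end{equation}
where $\varphi(a)=\sup_{w\ge0}(wa-H(w,1))$. This supremum is infinite for $a\ge1$, and it equals $a/(1-a)\ge e^a-1$ for $a<1$. In particular, $X<1$ on the sample.

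Let $\mu$ put mass $|u_i|/\eta_i$ on $\mathrm{sign}(u_i)\eta_if_i$, for each $i$ with $u_i\ne0$. It represents this same $X$, and $Y\ge X-2\sum_i|u_i|\eta_if_i$. The right side of~\eqref{eq:sep} is therefore at most $Q(\beta Y)-\theta|\mu|$, which contradicts~\eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
\emph{Step 1: the range of $\Phi_w$.}
Lemma~\ref{lem:H}(ii) gives $H(U_\iota^w,U_\iota^\one)\le24(\alpha+\lambda)$ everywhere. By the triangle inequality for $\sqrt H$,
\[
\Phi_w\le144(\alpha+\lambda)+3\Phi_\one\le291 .
\]
The set $\{\Phi_\one>\lambda\}$ thus contributes at most $291P[\Phi_\one>\lambda]$. Outside it, $\Phi_w\le147(\alpha+\lambda)$. This proves the lemma when $\alpha\le\lambda$. From now on $\alpha>\lambda$, so $\Phi_w\le300\alpha$ outside that set.

Let $\kappa(a)=a\ln a-a+1$. For $a\le4$ we have $\kappa(a)\le(a-1)^2\le9H(a,1)$. For $a\ge4$ we have $\kappa(a)\le a\ln a\le4H(a,1)\ln a$. The weights are at most $100k$, so
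\[
K_w:=\sum_{\iota}\frac1{|J_\iota|}\sum_{j}\kappa(w^\iota_j)=\bigO(\alpha\ln k).
\]

\emph{Step 2: a tail bound at each level.}
Call $y$ a level if $y=2^l\cdot256\lambda\le300$ for an integer $l\ge0$. There are $\bigO(\ln k)$ levels, and at most $k$. Fix one, and let $r=64\ln(8k)/y$. For a vector $N=(N_j^\iota)$ of nonnegative integers, define
\[
\hat U_\iota(\omega)=\frac1r\sum_jN^\iota_jg_\iota(\omega,j),
\]
and let $\chi_N$ be the indicator of $H(\hat U_1,\hat U_2)>y/4$. Let $\nu_w$ be the law of $N$ when its entries are independent Poisson variables with means $rw^\iota_j/|J_\iota|$. Then $\mathrm{KL}(\nu_w\|\nu_\one)=rK_w$.

Fix $\omega$. By Lemma~\ref{lem:H}(iii), with $\nu_w$-probability at least $1-1/(2k)$, both $\iota$ satisfy $H(\hat U_\iota(\omega),U^w_\iota(\omega))\le y/64$. In that case, $\Phi_w(\omega)\le y/16$ implies $\chi_N(\omega)=0$, and $\Phi_w(\omega)>y$ implies $\chi_N(\omega)=1$. The sample points have $\Phi_w\le16\lambda\le y/16$. Hence
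\begin{equation}\label{eq:tests}
\E_{\nu_w}P_k\chi_N\le\frac1{2k},\quad \E_{\nu_w}P\chi_N\ge\frac12P[\Phi_w>y].
\end{equation}

Let $\Lambda_N=k(\frac12P\chi_N-P_k\chi_N)$. For fixed $N$, the mean of $e^{\Lambda_N}$ over the sample is
\[
\bigl(e^{P\chi_N/2}(1-(1-e^{-1})P\chi_N)\bigr)^k\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta'$ we have $\E_{\nu_\one}e^{\Lambda_N}\le k/\delta'$ at every level. This event does not depend on $w$ or $\alpha$. The change of measure inequality
\[
\E_{\nu_w}\Lambda_N\le\mathrm{KL}(\nu_w\|\nu_\one)+\ln\E_{\nu_\one}e^{\Lambda_N},
\]
together with~\eqref{eq:tests}, now gives
\begin{align*}
P[\Phi_w>y]&\le\frac4k\Bigl(\frac12+rK_w+\ln\frac k{\delta'}\Bigr)\\
&=\bigO\Bigl(\frac{\alpha\ln^2k}{ky}+\frac{\ln(k/\delta')}k\Bigr).
\end{align*}

\emph{Step 3: summing the levels.}
The contribution of $\mathcal E\cap\{\Phi_\one\le\lambda\}$ is at most
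\[
256\lambda\alpha+\sum_{\text{levels }y\le300\alpha}2y\,P[\Phi_w>y].
\]
These levels number $\bigO(\ln k)$ and sum to at most $600\alpha$. The second term is therefore $\bigO(\alpha(\ln^3k+\ln(k/\delta'))/k)=\bigO(\alpha\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cuts}]
Fix $v$ and consider its cuts with $|S|\le|T|$. We use five events, which do not depend on the cut, and each of which fails with probability at most $\delta'$. A union bound over these events, the $n$ nodes and the two orientations gives failure probability $\delta$.

For a cut, let $\beta=(n/|T|)\one_T$, a function on $V$. Since $|T|\ge(n-1)/2\ge n/3$, we have $\beta\le3$. Under the uniform distribution, $\E\beta=1$ and
\[
\E H(\beta,1)\le\E(\beta-1)^2=(|S|+1)/|T|\le6\alpha .
\]

\emph{Existence.}
Condition on the out-trees, and let $Q$ be the law of an in-tree $B$, whose root we call $t$. Apply Lemma~\ref{lem:exist} to the $3k$ functions $A_i(t)$, $F_v(s_i,t)$ and $B(s_i)$. This is the first event. Under the density $\beta(t)$, the first function has mean $z_i$, and the other two have a common mean $z_i'$ by~\eqref{eq:unbiased}. We obtain $w^*$ with $\frac1k\sum_jH(w^*_j,1)\le12\alpha+\lambda$. In the metric $\sqrt H$, the number $\langle w^*,M^{\rm out}_i\rangle$ is within $\sqrt\lambda$ of $z_i$, and both $\langle w^*,M_i\rangle$ and $\langle w^*,M_i^{\rm in}\rangle$ are within $\sqrt\lambda$ of $z'_i$.

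Adding a vector of $[0,\lambda]^k$ to $w^*$ moves each coordinate, and each of these averages, by at most $\sqrt\lambda$ in that metric. So all points of $w^*+[0,\lambda]^k$ satisfy \eqref{eq:c1}--\eqref{eq:c3}.

\emph{Accuracy.}
Condition instead on the in-trees, and let $P$ be the law of an out-tree $A$, whose root we call $s$. The next two events come from Lemma~\ref{lem:gen}, in the following settings:
\begin{enumerate}
\item[(a)] $J_1=[k]$, $J_2=V$, $g_1(A,j)=A(t_j)$ and $g_2(A,t)=A(t)$;
\item[(b)] $J_1=J_2=[k]$, $g_1(A,j)=F_v(s,t_j)$ and $g_2(A,j)=B_j(s)$.
\end{enumerate}

To bound $P[\Phi_\one>\lambda]$, fix $A$ and let the in-trees be random. In (a), $U_1^\one(A)$ is an average of $k$ independent variables with mean $U_2^\one(A)$. In (b), both $U_\iota^\one(A)$ are averages of $k$ independent variables, and they have the same mean by~\eqref{eq:unbiased}. In either setting, Lemma~\ref{lem:H}(iii) shows that $\Phi_\one(A)>\lambda$ has probability at most $4e^{-k\lambda/4}$. Average over $A$ and apply Markov's inequality. Except with probability $\delta'$, and for large $C_0$,
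\[
P[\Phi_\one>\lambda]\le4e^{-k\lambda/4}/\delta'\le1/(nk).
\]
These are the last two events. Note that $1/(nk)\le\alpha\lambda$ for every cut.

Let $w$ be calibrated. By \eqref{eq:c1}--\eqref{eq:c3}, the hypotheses of Lemma~\ref{lem:gen} hold for the pair $(w,\beta)$ in (a), and for the pair $(w,w)$ in (b). Let $\mathcal E$ be the event that the root of $A$ lies in $S$, so that $P(\mathcal E)=\alpha$. In both settings, the conditional mean of $H(U_1,U_2)$ given $\mathcal E$ is $\bigO(\lambda)$. Put
\[
c'=\frac1k\sum_jw_j\frac1{|S|}\sum_{s\in S}F_v(s,t_j).
\]
By~\eqref{eq:unbiased}, the conditional means of $(U_1,U_2)$ are $(c',c_v(S,T))$ in (a). In (b) they are $(c',\langle w,y\rangle)$. By convexity, both $H(c',c_v(S,T))$ and $H(c',\langle w,y\rangle)$ are $\bigO(\lambda)$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the event of Proposition~\ref{prop:cuts}. Let $N$ and $Z$ be the numerator and the denominator of~\eqref{eq:layers}, and put
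\[
N'=\sum_{I=[a,b]\in\mathcal I}W_Ic_v(S_a,T_a),\qquad Z'=\sum_{I\in\mathcal I}W_I .
\]
Admissibility gives $Z'>0$. By convexity, $H(\tilde p_x(v),N'/Z')=\bigO(\lambda)$.

For $r\in[a,b]\in\mathcal I$, we have $r-a\le\min\{|S_a|,|T_a|\}/k$. So the sets $S_r\times T_r$ and $S_a\times T_a$ differ in at most $2|S_a||T_a|/k$ pairs. Multiplying by the gaps $\xi_r-\xi_{r+1}$ and summing shows that both $|N-N'|$ and $|Z-Z'|$ are at most $2Z'/k$. As $N\le Z$,
\[
\Bigl|\frac NZ-\frac{N'}{Z'}\Bigr|\le\frac{|N-N'|}{Z'}+\frac NZ\,\frac{|Z-Z'|}{Z'}\le\frac4k .
\]
The theorem now follows from Lemma~\ref{lem:H}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
Let $L=\ln(n/\delta)+\ln^3(1/\varepsilon)$ and $k=\lceil cL(\bar p+\varepsilon)/\varepsilon^2\rceil$, with $c\ge3$. Then $\ln^3k=\bigO(\ln^3c+L)$. For a large enough absolute constant $c$, this gives $C\lambda\le\varepsilon^2/(9(\bar p+\varepsilon))$. The error in Theorem~\ref{thm:main} is then at most $\varepsilon$ whenever $p_x(v)\le\bar p$.
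\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
Each tree costs one search and $\bigO(n)$ words. We number its nodes in preorder. The nodes $t$ with $A_i(t)=1$ are the proper descendants of $v$, and there are none if $v$ is the root or is not in the tree. They form an interval of the preorder, and the same holds for $B_j$. The three matrices are thus computed in time $\bigO(k^2)$.

\emph{Updates.}
We keep all nodes in an order-statistics tree, keyed by state and identifier. For each sampled tree we also keep a static balanced tree over the preorder numbers, whose vertices store order-statistics trees of the keys below them. It takes $\bigO(n\log n)$ time and space to build. It supports a change of key, and a count of the nodes in a preorder interval and a key interval, in worst-case time $\bigO(\log^2n)$.

\emph{Queries.}
For each of the $\bigO(k\log n)$ cuts, the vectors $y$ and $z$ are given by $2k$ counts. The calibrated vectors form a convex subset of $[0,100k]^k$. On the event of Proposition~\ref{prop:cuts}, this set contains a cube of side $1/k$. At a positive point that is not calibrated, the gradient of a violated constraint gives a cutting plane. At a point that is not positive, a coordinate gives one. The ellipsoid method therefore finds a calibrated vector in $\poly(k)$ arithmetic operations, and we stop it after that many in any case.

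\emph{Listing.}
If $\max_jy_j<\lambda$ for every cut used for $v$, then $\tilde p_x(v)\le100\lambda$. Hence $p_x(v)=\bigO(\lambda)$, and the estimate $0$ is valid. Otherwise, for some $r$ and some sampled tree, the proper descendants of $v$ include at least $\lambda r$ of the first $r$ nodes of $V\setminus\{v\}$, or of the last $r$. These nodes are among the first, or the last, $r'$ nodes of $V$, for some $r'$ of the form $\min\{2^l,n\}$ with $r<r'\le2r$.

For every sampled tree, every $r'$ of this form and both ends of the order, consider those of the $r'$ nodes that belong to the tree, in preorder. Mark every $\lceil\lambda r'/2\rceil$-th one. This gives $\bigO(k^2\log n)$ marks in total, and each is found by a binary search with counting queries. In the second case above, the interval of descendants of $v$ contains a mark. It therefore suffices to query the admissible nodes among the proper ancestors of the marks, and each mark has at most $D+1$ of them.
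\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $b=\lceil1/\bar p\rceil\le2/\bar p$. Each part uses an integer $u\ge1$ with $bu\le n/10$; the choices below satisfy this by the hypotheses. Put $g=\lfloor n/(5bu)\rfloor$ and $N=bug$, so that $n/10\le N\le n/5$.

For a matrix $Z\in\{0,1\}^{N\times bu}$ we define a graph $G_Z$. It has $N$ sources and $b$ hubs, with an edge from every source to every hub. Each hub $h$ has edges to its own set $J_h$ of $u$ gates. Each gate has edges to its own $g-1$ leaves, with which it forms a \emph{group}. There is an edge from source $a$ to gate $j$ exactly when $Z_{aj}=0$. The remaining nodes, at least $2N$, are isolated. If $a$ is a source and $t$ is in the group of $j\in J_h$, then $F_h(a,t)=Z_{aj}$. All other entries of $F_h$ are $0$.

\emph{(i)} Let $u=\lfloor10^{-5}(\bar p/\varepsilon)^2\ln n\rfloor$, and draw $Z$ uniformly. If only the source $a$ is infected, then
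\[
p_x(h)=\frac g{n-2}\sum_{j\in J_h}Z_{aj}\le\bar p .
\]
The result of a search is determined by one row of $Z$, or by one column, and we reveal that row or column in full. Fix the coins of an algorithm that makes fewer than $bu/2$ searches, and condition on what it has seen. Some hub $h$ has $u'\ge u/2$ unseen columns, and at least $N/2$ rows are unseen. The entries in their intersection are independent fair bits.

For each unseen row, the answer for $h$ is correct only if the sum $\Sigma$ of its $u'$ unseen bits lies in a fixed interval. The length of this interval is at most
\[
2\varepsilon n/g\le20\varepsilon bu<\gamma u',\quad\text{where }\gamma=100\varepsilon/\bar p .
\]
So the interval misses one of the two tails $\pm(\Sigma-u'/2)\ge\gamma u'/2$, which have the same probability.

For large $n$ we have $\gamma^2u'\ge2$. If the bits had mean $1/2+\gamma$, the upper tail would then have probability at least $1/2$, by Chebyshev's inequality. The likelihood ratio of that law to the fair one has second moment $(1+4\gamma^2)^{u'}$. By the Cauchy--Schwarz inequality, under fair bits each tail has probability at least $e^{-4\gamma^2u'}/4\ge n^{-1/2}/4$. All answers are thus correct with probability at most $(1-n^{-1/2}/4)^{N/2}<1/2$. Hence $bu/2=\Omega(\bar p\varepsilon^{-2}\ln n)$ searches are necessary.

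\emph{(ii)} Let $u=\lfloor(\bar p/(3000\varepsilon))^2\rfloor$. By the Gilbert--Varshamov bound, there are $2^{\Omega(Nbu)}$ matrices of which any two, $Z$ and $Z'$, differ in at least a quarter of their entries. For some hub $h$, these two differ in at least $Nu/4$ entries of the columns $J_h$. Let $d_a\le u$ of those entries lie in row $a$.

For independent uniform signs $\epsilon_j$, Khintchine's inequality gives
\[
\E\sum_a\Bigl|\sum_{j\in J_h}(Z-Z')_{aj}\epsilon_j\Bigr|\ge\sum_a\sqrt{d_a/3}\ge\frac{N\sqrt u}7 .
\]
Fix signs that attain this bound. Split the columns by their signs, and the rows by the signs of their sums. On one of the four resulting rectangles $A'\times J'$, the sum of $Z-Z'$ has absolute value at least $N\sqrt u/28$.

Give state $1$ to $A'$, to the groups of the gates outside $J'$, and to $N$ isolated nodes. Give state $0$ to all other nodes. The resulting cut $(S,T)$ of $h$ satisfies $N^2\le|S||T|\le n^2/4$. In $G_Z$,
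\[
p_x(h)=\frac g{|S||T|}\sum_{a\in A',\,j\in J'}Z_{aj}\le\frac1b\le\bar p,
\]
and likewise in $G_{Z'}$. The two centralities differ by at least
\[
\frac{gN\sqrt u}{7n^2}\ge\frac1{700\,b\sqrt u}>2\varepsilon .
\]
No index is therefore valid for two of these graphs, and some graph requires $\Omega(Nbu)=\Omega(n\bar p\varepsilon^{-2})$ bits.
\end{proof}

\end{document}
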